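\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{A Data-Rate Theorem for the Actuator Security Index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The security index of an actuator counts the components an attacker needs in order to use that actuator unnoticed. Existing characterizations let the attacker inject real numbers. This paper studies the index when commands have finitely many bits and sensors have positive tolerances, the model and initial state being known. First, take any discrete-time LTI plant with $n$ states, actuators and sensors in total, and any fixed set of compromised components. If the actuator gains are independent and uniform on $[1,2]$, then with probability at least $1-\varepsilon$ the actuators open to undetectable attack are determined, up to $5\log_2 n+\log_2(1/\varepsilon)+7$ bits per actuator, by a submodular function obtained from Riccati equations. This gap does not depend on the entries of the plant, and its order in $n$ is optimal. Second, for almost every realization of a structured system, and at sufficiently high resolution along a prescribed scaling of the word lengths, the index is given exactly by linkings in a layered graph. The known generic index is a special case. With coarse enough actuators, one protected sensor reached by all of them makes every index infinite.
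\end{abstract}

\section{Introduction}

The limits of attack detection in control systems are well understood for linear models with real-valued signals~\cite{pasq,teix}. One such limit is that an attacker who holds more actuators than there are uncompromised sensors can always hide. This paper asks what becomes of these limits when the commands are digital.

We pose the question in terms of the security index. The index of actuator $i$ is the size of the smallest set of actuators and sensors from which an undetectable attack involving $i$ can be launched. It tells the operator where the plant is weak and whether a defense has helped.

Security indices for dynamical systems go back to~\cite{sand}. The index $\delta(i)$ of~\cite{milo} is based on perfectly undetectable attacks~\cite{weer}, which leave the output exactly unchanged, and it has since been computed from data~\cite{shin}. Gracy, Milo\v{s}evi\'c and Sandberg~\cite{gracy} showed that $\delta(i)$ takes one value, $\delta_s(i)$, for almost all edge weights of a network, and characterized that value by linkings. They left the design of defenses open.

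These results use infinite precision twice: the operator notices every nonzero deviation, and the attacker cancels signals exactly. The first idealization cannot be dropped alone, since every small enough disturbance of an input, suitably shaped, would then be undetectable. A digital actuator, however, accepts only multiples of a fixed step. With both idealizations dropped, the attacker must keep the output of a dynamical system small forever using bounded integers. Rank conditions alone do not decide whether this is possible.

Our contributions are as follows. We attach to each set $X$ of actuators a rate $f(X)$, the sum of a Shannon-type log-determinant integral and the entropy of the unstable poles. For every plant and every fixed set of compromised components, the attackable actuators are, for most actuator gains, those in the set that maximizes the total word length minus $f$, up to $O(\log n)$ bits per actuator (Theorem~\ref{thm:rate}). No stability, minimum-phase or conditioning assumption is made. No other finite command alphabets improve on uniform ones by more than $O(\log n)$ bits per actuator (Proposition~\ref{prop:alph}). For structured systems we then obtain an exact linking condition, valid for almost all edge weights in a high-resolution limit (Theorem~\ref{thm:graph}). It contains the condition of~\cite{gracy}, and it makes the choice of word lengths a defense.

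Quantization of zero-dynamics attacks was studied in~\cite{kimu}, and left invertibility with finite inputs and quantized outputs in~\cite{dubb}. To our knowledge, no threshold with a plant-independent gap was known. The closest results come from communications. That generic gains separate integer signals is the principle of real interference alignment~\cite{mota}, and constant gaps outside a small set of gains were obtained for memoryless channels in~\cite{nies}. In a dynamical plant the same finitely many gains must serve an infinite horizon, and this is the main difficulty. The two terms of $f$ are familiar from multiple access with memory~\cite{chen} and from stabilization over finite-rate channels~\cite{tati,nair}. Our proof borrows the ideas of decision feedback~\cite{ciof}, of interleaving users in time~\cite{rimo}, and of noise shaping~\cite{azum}. It also adapts the Hankel argument behind the peak-gain bound of~\cite{boyd}.

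Section~\ref{sec:form} formulates the problem and Section~\ref{sec:pre} collects known facts. Section~\ref{sec:main} contains the results and their proofs, and Section~\ref{sec:con} concludes.

\subsection*{Notations}
Logarithms are to base two. For a vector $w$ and an index set $X$, we write $w(X)=\sum_{j\in X}w_j$, and $1_X$ is the indicator vector of $X$. Adding a scalar to a vector adds it to each entry. For $R\succ0$, $R[X]$ is the principal submatrix on $X$, and $\|\xi\|_R^2=\xi^TR\xi$. Empty determinants equal one.

\section{Problem Formulation}\label{sec:form}

\subsection{Plant Model}
The plant is
\begin{equation}\label{eq:plant}
\begin{aligned}
x(k+1)&=Wx(k)+B\diag(g)\,u(k),\\
y(k)&=Cx(k).
\end{aligned}
\end{equation}
It has $N\ge1$ states, a set $U$ of $Q\ge1$ actuators and a set $Y$ of $M\ge1$ sensors. Put $n=N+Q+M$.

Actuator $j$ has a gain $g_j\in[1,2]$ and a \emph{word length} $b_j\in\Z_{\ge0}$, meaning that its commands are multiples of $2^{-b_j}$. Sensor $\ell$ has \emph{tolerance} $2^{-c_\ell}$, where $c_\ell\in\Z_{\ge0}$. All probabilities refer to gains that are independent and uniform on $[1,2]$. The gains are drawn once and are known to the attacker.

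\subsection{Attacker Model}
An \emph{attack set} is a pair $(S,J)$, where $S\subseteq U$ and $J$ is a set of unprotected sensors. The attacker adds a signal $a$ to $u$ and makes the sensors in $J$ report their nominal values. As in~\cite{gracy}, the operator knows the model, $x(0)$ and $u$, so by linearity we take $x(0)=0$ and $u=0$.

\begin{defn}
A \emph{digital attack} on $(S,J)$ is a sequence $a(k)$, $k\ge0$, with $a_j=0$ for $j\notin S$ and
\[
a_j(k)\in2^{-b_j}\Z\cap[-1,1]\quad\text{for }j\in S.
\]
It \emph{uses} actuator $i$ if $a_i\not\equiv0$. It raises an \emph{alarm} at time $k$ if $|y_\ell(k)|>2^{-c_\ell}$ for some $\ell\notin J$. It is \emph{undetectable} if it never raises an alarm.~$\blacksquare$
\end{defn}

The \emph{digital security index} $\delta_d(i)$ is the minimum of $|S|+|J|$ over the attack sets that admit an undetectable digital attack using $i$. If there is none, $\delta_d(i)=+\infty$.

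\subsection{Structured System and Graphical Representation}
In a structured system, each entry of $W$, $B$ and $C$ is either a fixed zero or a free parameter. The gains are then absorbed into $B$, so we take $g_j=1$. The graph $\mathcal G$ has a vertex for each actuator, state and sensor. It has an edge $u_j\to x_r$, $x_j\to x_r$ or $x_j\to y_r$ whenever the entry $(r,j)$ of $B$, $W$ or $C$, respectively, is free. ``Almost every realization'' refers to Lebesgue measure on the free parameters.

\subsection{Problem Statement}
We address two questions.
\begin{enumerate}
\item[(i)] For a given plant and attack set, at which word lengths does an undetectable digital attack using $i$ become possible?
\item[(ii)] For a structured system, can $\delta_d(i)$ be read from $\mathcal G$?
\end{enumerate}

\section{Preliminaries}\label{sec:pre}

\subsection{Trajectories and the Rate Function}
Fix $J$. A \emph{trajectory} is a pair $\phi=(v,\bar y)$ indexed by $k\in\Z$. Here $v$ is a real input that vanishes for all sufficiently negative $k$, and $\bar y=(2^{c_\ell}y_\ell)_{\ell\notin J}$ is the scaled response of $(W,B,C)$ from rest. Its \emph{energy} is $\|\phi\|_2^2$, and $\|\phi\|_\infty$ is the supremum of the absolute values of all its components. A digital attack gives the trajectory with $v=\diag(g)a$, and is undetectable exactly when $\|\bar y\|_\infty\le1$.

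For $X\subseteq U$, let $\bar G_X$ be the transfer matrix from $v_X$ to $\bar y$, with minimal realization $(W_X,B_X,C_X)$. Let $\Pi_X$ be the stabilizing solution of the discrete algebraic Riccati equation with state weight $C_X^TC_X$ and input weight $I$. The \emph{rate function} is
\begin{equation}\label{eq:f}
f(X)=\tfrac12\log\det(I+B_X^T\Pi_XB_X).
\end{equation}
It does not depend on $g$.

We use two standard facts of linear quadratic theory; see, e.g.,~\cite{kail}. First, $\xi^T(I+B_X^T\Pi_XB_X)\xi$ is the least energy of a trajectory that uses only the actuators in $X$, vanishes before time $0$, and has $v_X(0)=\xi$. Second, on the unit circle,
\[
I+\bar G_X^*\bar G_X=F^*(I+B_X^T\Pi_XB_X)F,
\]
where $F$ is the optimal return difference. Its determinant is the ratio of the stable closed-loop characteristic polynomial to that of $W_X$. Jensen's formula therefore gives
\begin{equation}\label{eq:freq}
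\begin{aligned}
f(X)={}&\frac1{4\pi}\int_{-\pi}^{\pi}\log\det(I+\bar G_X^*\bar G_X)\,d\omega\\
&+\sum_{|\lambda|>1}\log|\lambda|,
\end{aligned}
\end{equation}
where $\lambda$ runs over the eigenvalues of $W_X$, with multiplicity.

\subsection{Lattices}
The dual of a full-rank lattice $\Lambda\subset\R^q$ is the set $\Lambda^*$ of vectors whose inner product with every point of $\Lambda$ is an integer.

\begin{lem}[Banaszczyk~\cite{bana}]\label{lem:trans}
Let $R\succ0$. If $\|\xi\|_{R^{-1}}\ge\varrho$ for all nonzero $\xi\in\Lambda^*$, then every point of $\R^q$ is within $q/(2\varrho)$ of $\Lambda$ in the norm $\|\cdot\|_R$.~$\blacksquare$
\end{lem}

\subsection{Graph Vocabulary}
A \emph{linking} from one vertex set to another is a family of vertex-disjoint directed paths between them. By Menger's theorem, the largest size of a linking equals the smallest size of a vertex set meeting all such paths.

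\begin{lem}[van der Woude~\cite{woud}]\label{lem:rank}
For almost every realization, and all $X\subseteq U$ and $Y'\subseteq Y$, the normal rank of the transfer matrix from $X$ to $Y'$ is the largest size of a linking from $X$ to $Y'$ in $\mathcal G$.~$\blacksquare$
\end{lem}

\section{Main Result}\label{sec:main}

Fix an attack set $(S,J)$. The plan is to reduce the infinite-horizon problem to one lattice and one ellipsoid in dimension at most $Q$. To do so we read each actuator with its own time offset. Lemma~\ref{lem:sched} finds suitable offsets, and Lemma~\ref{lem:l1} converts energy bounds into amplitude bounds at a cost that is independent of both the offsets and the entries of the plant.

A \emph{schedule} is a vector $\tau\in(\Z\cup\{\pm\infty\})^U$. Let $A$ be the set of $j$ with $\tau_j$ finite, and put $X_k(\tau)=\{j:\tau_j\le k\}$. A trajectory \emph{obeys} $\tau$ if $v_j(k)=0$ whenever $k<\tau_j$. Its \emph{front} is then $(v_j(\tau_j))_{j\in A}$.

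Every $\xi\in\R^A$ is the front of a finitely supported trajectory. Indeed, write $\det(I-\zeta W)=\sum_k\chi_k\zeta^k$, take $v_j(k)=\xi_j\chi_{k-\tau_j}$ for $j\in A$ and $v_j=0$ otherwise, and apply the Cayley--Hamilton theorem.

Consider the finite-energy trajectories that obey $\tau$ and have front $\xi$. Let $\theta_\xi$ be the element of least norm in their $\ell_2$-closure. It is linear in $\xi$, and it is orthogonal to every finite-energy trajectory that obeys $\tau$ and has zero front. Define $R_\tau\succeq I$ by
\[
\xi^TR_\tau\xi=\|\theta_\xi\|_2^2 .
\]
Time invariance gives $R_{\tau+1}=R_\tau$. If $\tau^X$ is $0$ on $X$ and $+\infty$ elsewhere, then $f(X)=\frac12\log\det R_{\tau^X}$.

\begin{lem}\label{lem:l1}
For every schedule, each scalar component $\vartheta$ of $\theta_\xi$ satisfies $\sum_k|\vartheta(k)|\le2n^2\|\xi\|_{R_\tau}$.~$\blacksquare$
\end{lem}
\textit{Proof:} Normalize so that $\|\theta_\xi\|_2=1$. Any positive delay of $\theta_\xi$ is a limit of trajectories that obey $\tau$ and have zero front. Hence the translates of $\theta_\xi$ are orthonormal, and convolution with $\vartheta$ has norm at most one on $\ell_2$.

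Removing the times $\tau_j$, $j\in A$, splits $\Z$ into at most $Q+1$ intervals. Fix one of them, on which $X_k(\tau)$ is a constant set $X$, and let $[t,t+2m]$ lie inside it. The Hankel matrix
\[
H=[\vartheta(t+r+s)]_{r,s=0}^m
\]
is a submatrix of the convolution operator with its columns reversed, so $\|H\|\le1$.

Let $\mathcal B$ be the space of input-output segments of length $m+1$ with inputs in $X$ and arbitrary initial state. Let $\mathcal B_0$ consist of the segments that start and end at the zero state. Then $\dim\mathcal B\le|X|(m+1)+N$ and $\dim\mathcal B_0\ge|X|(m+1)-N$.

For $0\le s\le m$, the restriction of $\theta_\xi$ to $[t+s,t+s+m]$ lies in $\mathcal B$. It is orthogonal to $\mathcal B_0$, because an element of $\mathcal B_0$ placed on this window and extended by zero obeys $\tau$ and has zero front. These restrictions therefore span a space of dimension at most $2N$, and so $H$ has rank at most $2N$.

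The absolute sum of the diagonal of a matrix is at most its trace norm. Thus $\sum_{r=0}^m|\vartheta(t+2r)|\le2N$. Taking both parities of $t$, each interval contributes at most $4N$. Each removed time contributes at most one, and $4N(Q+1)+Q\le2n^2$.~$\square$

We shall need to \emph{cut off} a trajectory $\phi$ at a time $t$. Suppose $\phi$ uses only actuators in $X$. By observability, the state of the minimal realization of $\bar G_X$ at time $t$ is a linear function of $\phi$ on $[t,t+N)$. By reachability, it can be steered to zero in $N$ steps. This yields a trajectory that uses only $X$, equals $\phi$ before $t$, and vanishes from $t+N$ on. Its energy on $[t,t+N)$ is at most $\kappa$ times that of $\phi$ on the same window. The constant $\kappa>1$ depends on the plant, but it will not enter the gap in Theorem~\ref{thm:rate}.

Now take trajectories that obey $\tau$ and vanish before time $-T$. Their energy on $[-T,T]$ is a positive definite quadratic form in the variables $v_j(k)$, with $|k|\le T$ and $j\in X_k(\tau)$. Let $\psi_T(\tau)$ be half the logarithm of its determinant. When $|\tau_j|\le T$ on $A$, let $\xi^TR_{\tau,T}\xi$ be its minimum for a given front $\xi$. Since $R_{\tau,T}$ is a Schur complement, for $X\subseteq A$ we have
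\begin{equation}\label{eq:schur}
\tfrac12\log\det R_{\tau,T}[X]=\psi_T(\tau+1_{A\setminus X})-\psi_T(\tau+1_A).
\end{equation}

\begin{lem}\label{lem:finite}
The following hold.
\begin{enumerate}
\item[(a)] $R_{\tau,T}\to R_\tau$ as $T\to\infty$.
\item[(b)] There is $\kappa_0$, independent of $\tau$ and $T$, such that
\[
\Big|\psi_T(\tau)-\sum_{|k|\le T}f(X_k(\tau))\Big|\le\kappa_0 .
\]
\item[(c)] The function $f$ is submodular.~$\blacksquare$
\end{enumerate}
\end{lem}
\textit{Proof:} (a) Each finite-energy trajectory obeying $\tau$ is admissible for large $T$. Hence $\limsup\xi^TR_{\tau,T}\xi\le\xi^TR_\tau\xi$, and in particular $R_{\tau,T}$ is bounded.

Conversely, take a minimizer for horizon $T$, and let $E_t$ be its energy on $[t,T]$. For $\max_A\tau_j<t\le T-N+1$, cutting it off at $t$ gives a competitor with the same front. Therefore $E_t\le\kappa(E_t-E_{t+N})$, that is, $E_{t+N}\le(1-1/\kappa)E_t$. So $E_{T-N+1}$ is exponentially small in $T$. Cutting off at $T-N+1$ gives a finitely supported trajectory, whence
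\begin{equation}\label{eq:geo}
R_\tau\preceq R_{\tau,T}+O(\gamma^T)I
\end{equation}
for some $\gamma<1$.

(b) Eliminate the blocks $v(T),v(T-1),\dots$ in turn. This gives $\psi_T(\tau)=\sum_k\frac12\log\det R^{(k)}$. Here $\xi^TR^{(k)}\xi$ is the least energy on $[k,T]$ of a trajectory that obeys $\tau$, vanishes before $k$, and has input $\xi$ on $X=X_k(\tau)$ at time $k$.

The actuators in $X$ remain available after $k$, so $I\preceq R^{(k)}\preceq R_{\tau^X}$. Let $k+m$ be the last time in $[-T,T]$ at which the available set is $X$. Counting only the energy on $[k,k+m]$ gives $R^{(k)}\succeq R_{\tau^X,m}$. By~\eqref{eq:geo}, applied to the finitely many schedules $\tau^X$, the $k$th term differs from $f(X)$ by $O(\gamma^m)$. The available set changes at most $Q$ times, so these errors have a bounded sum.

(c) By the Hadamard--Fischer inequality~\cite{horn}, $X\mapsto\psi_T(\tau^X)$ is submodular. By (b), $\psi_T(\tau^X)/T\to f(X)$.~$\square$

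\begin{defn}
For $w\in\R^U$, the \emph{core} $K(w)$ is the smallest maximizer of $w(X)-f(X)$ over $X\subseteq S$.~$\blacksquare$
\end{defn}

The core is well defined, since submodularity makes the maximizers closed under intersection. The next lemma turns this property of long-run rates into inequalities for a single front.

\begin{lem}\label{lem:sched}
Let $K=K(w)$.
\begin{enumerate}
\item[(a)] There is a schedule, equal to $-\infty$ on $K$, finite on $S\setminus K$ and $+\infty$ elsewhere, such that
\[
\tfrac12\log\det R_\tau[X]\ge w(X)-|X|,\quad X\subseteq S\setminus K.
\]
\item[(b)] There is a schedule, finite and nonnegative on $K$ and $+\infty$ elsewhere, such that
\[
\tfrac12\log\det\big((R_\tau^{-1})[X]\big)\ge-w(X),\quad X\subseteq K.\quad\blacksquare
\]
\end{enumerate}
\end{lem}
\textit{Proof:} Subtract a small number in $(0,1]$ from all entries of $w$. For the resulting vector $w'$, the set $K$ is the unique maximizer of $w'(X)-f(X)$, with some margin $\alpha>0$. Put
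\[
\Phi_T(\tau)=\sum_{|k|\le T}w'(X_k(\tau))-\psi_T(\tau).
\]

Suppose (a) is false. Then each schedule of the stated form has a nonempty violating set $X$. By~\eqref{eq:schur} at $\tau-1_A$ and Lemma~\ref{lem:finite}(a), the difference $\Phi_T(\tau-1_X)-\Phi_T(\tau)$ tends to
\[
w'(X)-\tfrac12\log\det R_\tau[X]>0 .
\]

Suppose instead that (b) is false. Use~\eqref{eq:schur} and Jacobi's identity $\det((R^{-1})[X])=\det R[A\setminus X]/\det R$. For a violating set $X$, the difference $\Phi_T(\tau+1_X)-\Phi_T(\tau)$ tends to
\[
-w'(X)-\tfrac12\log\det\big((R_\tau^{-1})[X]\big)>0 .
\]

In either case, start from the schedule $\tau^{(0)}$ whose finite entries are zero, and make $m$ such moves to reach $\tau^{(m)}$. Then $\Phi_T(\tau^{(m)})\ge\Phi_T(\tau^{(0)})$ for all large $T$.

All moves have the same direction, so some entry has moved by at least $m/Q$. Hence $X_k(\tau^{(m)})\ne X_k(\tau^{(0)})$ for at least $m/Q$ times $k$. These times are negative in case (a) and nonnegative in case (b), so at each of them $X_k(\tau^{(0)})=K$. For large $T$, Lemma~\ref{lem:finite}(b) now gives
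\[
0\le\Phi_T(\tau^{(m)})-\Phi_T(\tau^{(0)})\le2\kappa_0-\alpha m/Q .
\]
This is false for large $m$.~$\square$

The randomness of the gains enters only through the following first-moment estimate, in the spirit of Siegel's mean value theorem~\cite{sieg}.

\begin{lem}\label{lem:mean}
Let $A\subseteq U$, let $R\succ0$ be indexed by $A$, and let $\Delta_j,L,\varrho>0$. Suppose that
\[
(\det R[X])^{1/2}\prod_{j\in X}\Delta_j\ge L^{|X|}\quad\text{for all }X\subseteq A.
\]
Let $h_j=g_j$ for all $j$, or $h_j=1/g_j$ for all $j$. Then the lattice $\prod_{j\in A}h_j\Delta_j\Z$ contains a nonzero $\xi$ with $\|\xi\|_R\le\varrho$ with probability at most $16Q\varrho/L$.~$\blacksquare$
\end{lem}
\textit{Proof:} At a point $x>0$, the densities of $mh_j$, summed over the nonzero integers $m$, give
\[
\sum_{x/2\le m\le x}\frac1m\le2\qquad\text{or}\qquad\sum_{x\le m\le2x}\frac m{x^2}\le4,
\]
respectively. The case $x<0$ is symmetric. By independence, the expected number of lattice vectors with support exactly $X$ in a set $E\subseteq\R^X$ is at most $4^{|X|}\vol(E)/\prod_X\Delta_j$.

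The section of the ellipsoid by $\R^X$ has volume at most $(2\varrho)^{|X|}(\det R[X])^{-1/2}$. Summing over nonempty $X$ bounds the probability by $(1+8\varrho/L)^Q-1$. This is at most $16Q\varrho/L$ if $8Q\varrho/L\le1$, and otherwise the claim is trivial.~$\square$

The last ingredient rounds a trajectory one front at a time.

\begin{lem}\label{lem:shape}
Let $\tau$ be finite and nonnegative on $A$ and $+\infty$ elsewhere. Let $(e_r)$ be an $R_\tau$-orthonormal basis of $\R^A$, and put
\[
\mathcal P=\Big\{\sum_rp_re_r:\ |p_r|\le\frac1{2n^3}\Big\}.
\]
Suppose $\Lambda+\eta\mathcal P=\R^A$ for a lattice $\Lambda$ and some $\eta>0$. Then, for every trajectory $\phi^*$ obeying $\tau$, there is a trajectory $\phi=(v,\bar y)$ obeying $\tau$ with $\|\phi-\phi^*\|_\infty\le\eta$ and
\[
(v_j(\tau_j+s))_{j\in A}\in\Lambda\quad\text{for all }s\ge0.
\]
Its front may be any point of $\Lambda$ that differs from the front of $\phi^*$ by an element of $\eta\mathcal P$.~$\blacksquare$
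\end{lem}
\textit{Proof:} For this schedule, each $\theta_\xi$ is a pointwise limit of trajectories that vanish before time $0$, and so is itself such a trajectory. Put
\[
\phi(k)=\phi^*(k)+\sum_{s\ge0}\theta_{\xi_s}(k-s),
\]
which is a finite sum for each $k$. The vector $(v_j(\tau_j+s))_{j\in A}$ equals $\xi_s$ plus terms determined by $\phi^*$ and $\xi_0,\dots,\xi_{s-1}$. Choose $\xi_s\in\eta\mathcal P$ successively so that this vector lies in $\Lambda$.

Expand each $\xi_s$ in the basis $(e_r)$. By Lemma~\ref{lem:l1}, every component of $\phi-\phi^*$ is bounded by $Q\cdot2n^2\cdot\eta/(2n^3)\le\eta$.~$\square$

We can now show that actuators outside the core cannot be used.

\begin{prop}\label{prop:conv}
Let $\sigma>0$. With probability at least $1-128n^42^{-\sigma}$, every digital attack on $(S,J)$ with $a_i(k)\ne0$ for some $i\notin K(b+\sigma)$ raises an alarm by time $k+d$. The delay $d$ does not depend on the attack or on $k$.~$\blacksquare$
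\end{prop}
\textit{Proof:} Assume that $A=S\setminus K(b+\sigma)$ is nonempty, and take $\tau$ from Lemma~\ref{lem:sched}(a) with $w=b+\sigma$. Apply Lemma~\ref{lem:mean} with $R=R_\tau$, $\Delta_j=2^{-b_j}$, $L=2^{\sigma-1}$ and $\varrho=4n^3$. With the stated probability,
\begin{equation}\label{eq:short}
\|\xi\|_{R_\tau}>4n^3\quad\text{for all nonzero }\xi\in\prod_{j\in A}g_j2^{-b_j}\Z .
\end{equation}

Translate the trajectory of the attack in time so that it obeys $\tau$ and has a nonzero front $\xi$. This front lies in the lattice in~\eqref{eq:short}, and the time $k$ becomes a time no earlier than $\min_A\tau_j$. Fix $t>\max_A\tau_j$, and suppose that no alarm is raised up to time $t+N$.

Let $\phi'$ be the trajectory cut off at $t$, and put $\theta=\theta_\xi/\|\xi\|_{R_\tau}$. Since $\phi'$ has finite energy and front $\xi$, orthogonality gives
\[
\|\xi\|_{R_\tau}=\langle\theta,\phi'\rangle .
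\]
Before time $t$, the inputs of $\phi'$ are bounded by $2$ and its outputs by $1$. By Lemma~\ref{lem:l1}, these times contribute at most $2n^2(2Q+M)\le4n^3-1$.

The remaining times contribute at most $\sqrt{\kappa N(4Q+M)}$ times the $\ell_2$-norm of $\theta$ on $[t,\infty)$. Since $\theta$ lies on the unit sphere of a fixed finite-dimensional subspace of $\ell_2$, one value of $t$ makes this at most $1$ for all attacks. Then $\|\xi\|_{R_\tau}\le4n^3$, contradicting~\eqref{eq:short}. So $d=t+N-\min_A\tau_j$ suffices.~$\square$

Inside the core, the same estimate applied to the dual lattice produces attacks.

\begin{prop}\label{prop:ach}
Let $\sigma>0$, $0<\eta\le1$ and $K=K(b-\sigma)$. With probability at least $1-48n^52^{-\sigma}/\eta$, the following hold.
\begin{enumerate}
\item[(a)] Each $i\in K$ is used by an undetectable digital attack on $(S,J)$.
\item[(b)] There is $d$ with the following property. For every trajectory $\phi^*$ that uses only $K$, vanishes before time $d$ and has $\|\phi^*\|_\infty\le1-\eta$, some undetectable digital attack has a trajectory $\phi$ with $\|\phi-\phi^*\|_\infty\le\eta$.~$\blacksquare$
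\end{enumerate}
\end{prop}
\textit{Proof:} Assume $K\ne\emptyset$, and take $\tau$ from Lemma~\ref{lem:sched}(b) with $w=b-\sigma$. Let $\Lambda=\prod_{j\in K}g_j2^{-b_j}\Z$, so that $\Lambda^*=\prod_{j\in K}g_j^{-1}2^{b_j}\Z$.

Apply Lemma~\ref{lem:mean} with $R=R_\tau^{-1}$, $\Delta_j=2^{b_j}$, $L=2^\sigma$ and $\varrho=3n^4/\eta$. With the stated probability, every nonzero vector of $\Lambda^*$ has $R_\tau^{-1}$-norm greater than $\varrho$. By Lemma~\ref{lem:trans}, every point of $\R^K$ is then within $\mu=\eta/(6n^3)$ of $\Lambda$ in the $R_\tau$-norm. The ball of radius $3\mu$ lies in $\eta\mathcal P$, so Lemma~\ref{lem:shape} applies.

Its trajectories satisfy $v_j(k)\in g_j2^{-b_j}\Z$ for all $j$ and $k$. If also $\|\phi\|_\infty\le1$, then $a_j=v_j/g_j$ is an undetectable digital attack. This proves (b) with $d=\max_K\tau_j$.

For (a), let $p$ maximize $p_i$ subject to $\|p\|_{R_\tau}=1$. A lattice point $\xi$ within $\mu$ of $2\mu p$ has $\xi_i\ge\mu p_i>0$ and $\|\xi\|_{R_\tau}\le3\mu$. Apply Lemma~\ref{lem:shape} with $\phi^*=0$ and front $\xi$.~$\square$

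Part (b) shows that these attacks need not be small. After a delay, any real-valued perfectly undetectable attack on the core, of amplitude at most $1-\eta$, can be followed digitally for all time.

\begin{thm}[Data-rate theorem]\label{thm:rate}
Fix any plant $(W,B,C)$, word lengths, tolerances and attack set $(S,J)$. Let $\sigma>0$, and let the gains be independent and uniform on $[1,2]$. Let $V$ be the set of actuators used by some undetectable digital attack on $(S,J)$. Then, with probability at least $1-2^{7-\sigma}n^5$,
\[
K(b-\sigma)\subseteq V\subseteq K(b+\sigma).
\]
In particular, $\sigma=5\log n+\log(1/\varepsilon)+7$ gives probability at least $1-\varepsilon$.~$\blacksquare$
\end{thm}
\textit{Proof:} Combine Proposition~\ref{prop:conv} with Proposition~\ref{prop:ach} for $\eta=1$. Since $n\ge3$, we have $128n^4+48n^5\le2^7n^5$.~$\square$

Theorem~\ref{thm:rate} answers question (i). Whether $\delta_d(i)$ is finite depends only on the largest attack set, so one application of the theorem covers it. There are at most $n^p$ attack sets of size at most $p$. With $p\log n$ further bits in $\sigma$, the theorem holds for all of them at once, and so bounds $\min\{\delta_d(i),p+1\}$ from both sides.

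\begin{rem}
Neither the exceptional gains nor the logarithmic gap can be removed. Two actuators with equal columns of $B$ and equal gains can cancel each other at any word length.

For the gap, take $N=Q=1$, $W=0$, $B=1$, $b_1=1$, and $M$ uncompromised sensors $y_\ell=x$ with $c_\ell=0$. The attack consisting of $a(0)=1/2$ alone is undetectable for every gain. Yet $f(\{1\})=\frac12\log(1+M)$, so $K(b+\sigma)$ is empty whenever $\sigma\le\frac12\log(1+M)-1$.~$\blacksquare$
\end{rem}

Suppose $b(X)+\sigma|X|\le f(X)$ for all $X\subseteq S$, so that $K(b+\sigma)$ is empty. Restrict the commands to $[-\frac12,\frac12]$. Then $v_j$ takes at least $2^{b_j}$ values in $[-1,1]$, and the difference of two command sequences is a digital attack. With the probability in Theorem~\ref{thm:rate}, the sensors therefore tell any two such sequences apart. No other alphabets do much better.

\begin{prop}\label{prop:alph}
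Let $\mathcal A_j\subset[-1,1]$, $j\in X$, be finite nonempty sets. Suppose any two distinct input sequences $v_X(k)$, $k\ge0$, with values in $\prod_X\mathcal A_j$ have outputs with $\|\bar y-\bar y'\|_\infty>1$. Then
\[
\sum_{j\in X}\log|\mathcal A_j|\le f(X)+(3\log n+3)|X|.\quad\blacksquare
\]
\end{prop}
\textit{Proof:} The pairs of sequences that differ at time $0$ form a compact set. Together with time invariance, this gives $d$ such that two sequences that first differ at time $k$ have outputs more than $1$ apart by time $k+d$.

Apply Lemma~\ref{lem:shape} with $\tau=\tau^X$, $\eta=\frac12$, and the lattice $\Lambda$ generated by the vectors $e_r/(2n^3)$. Each sequence $v$ gets a rounded version with values in $\Lambda\cap[-\frac32,\frac32]^X$, whose output is within $\frac12$ of that of $v$.

The cell $\frac12\mathcal P$ of $\Lambda$ has volume $(2n^3)^{-|X|}2^{-f(X)}$. It lies in $[-\frac12,\frac12]^X$, because $R_\tau\succeq I$. Hence there are at most $L=(8n^3)^{|X|}2^{f(X)}$ rounded values.

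If two rounded versions agree on $[0,T+d)$, the original outputs are within $1$ of each other up to time $T+d$. The original inputs then agree on $[0,T]$. So $(\prod_X|\mathcal A_j|)^T\le L^{T+d}$, and we let $T\to\infty$.~$\square$

We turn to question (ii). From here on, $b_j\ge1$ and $c_\ell\ge0$ are fixed integers that specify proportions. \emph{At resolution $m$}, actuator $j$ has word length $mb_j-\lceil\sqrt m\rceil$ and sensor $\ell$ has tolerance $2^{-mc_\ell}$. The lower-order term $\lceil\sqrt m\rceil$ breaks ties in favor of the operator.

For $t\ge1$, put $Y_t=\{\ell\notin J:c_\ell\ge t\}$. Let $\rho_t(X)$ be the largest size of a linking from $X$ to $Y_t$, and put $f_s=\sum_{t\ge1}\rho_t$. By Lemma~\ref{lem:rank}, $f_s$ is a sum of rank functions, and hence submodular. Let $K_s$ be the smallest maximizer of $b(X)-f_s(X)$ over $X\subseteq S$.

\begin{lem}\label{lem:high}
For a realization with the ranks given in Lemma~\ref{lem:rank}, the rate function at resolution $m$ satisfies $f(X)=mf_s(X)+O(1)$ as $m\to\infty$.~$\blacksquare$
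\end{lem}
\textit{Proof:} Let $G$ be the unscaled transfer matrix from $X$ to $Y\setminus J$. By the Cauchy--Binet formula,
\[
\det(I+\bar G_X^*\bar G_X)=\sum_{|X'|=|Y'|}4^{mc(Y')}|\det G_{Y'X'}|^2 .
\]
The largest value of $c(Y')$ among the nonzero terms is the largest weight of an independent set of rows of $G$. By the greedy algorithm, it equals $\sum_t\rho_t(X)=f_s(X)$.

After division by $4^{mf_s(X)}$, the sum thus lies between the squared modulus of one fixed nonzero minor and $\det(I+G^*G)$. Both have integrable logarithms on the unit circle. The pole term in~\eqref{eq:freq} does not depend on $m$, and the claim follows.~$\square$

The \emph{bit graph} of $(S,J)$ is built as follows. Take one copy of $\mathcal G$ for each $t=1,\dots,\max_\ell c_\ell$, and call the vertices $Y_t$ in copy $t$ \emph{sinks}. For each $j\in S$, add $b_j$ vertices, the \emph{bits} of $j$, each with an edge to every copy of $u_j$.

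\begin{lem}\label{lem:bit}
An actuator $i\in S$ belongs to $K_s$ if and only if some maximum linking from the bits to the sinks misses a bit of $i$.~$\blacksquare$
\end{lem}
\textit{Proof:} We claim that the size of a maximum linking is
\begin{equation}\label{eq:cut}
\min_{X\subseteq S}\ \big(b(S\setminus X)+f_s(X)\big).
\end{equation}
At most $\rho_t(X)$ disjoint paths from the bits of $X$ pass through copy $t$, which gives the upper bound.

Conversely, take a vertex set meeting all paths from the bits to the sinks. Let $X$ consist of the actuators that have a bit outside this set. The set contains all bits of $S\setminus X$, and it separates $X$ from $Y_t$ in each copy $t$. Its size is therefore at least~\eqref{eq:cut}, and Menger's theorem proves the claim.

Deleting a bit of $i$ lowers by one exactly those terms of~\eqref{eq:cut} with $i\notin X$. All terms are integers. So the minimum is unchanged if and only if every minimizer contains $i$, which means $i\in K_s$.~$\square$

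\begin{thm}[Graph-theoretic condition]\label{thm:graph}
For almost every realization of a structured system, there is $m_0$ such that the following holds at every resolution $m\ge m_0$, for all attack sets $(S,J)$ and all $i\in S$. An undetectable digital attack on $(S,J)$ using $i$ exists if and only if some maximum linking from the bits to the sinks in the bit graph of $(S,J)$ misses a bit of $i$.

Consequently, $\delta_d(i)$ is the least $|S|+|J|$ for which this condition holds.~$\blacksquare$
\end{thm}
\textit{Proof:} Fix a realization $(W,B,C)$ with the ranks in Lemma~\ref{lem:rank}, and an attack set. Apply Theorem~\ref{thm:rate} at resolution $m$ with $\sigma=\sqrt m/2$. By Lemma~\ref{lem:high}, the two cores maximize functions of the form
\[
m\big(b(X)-f_s(X)\big)-\big(\lceil\sqrt m\rceil\pm\sigma\big)|X|+O(1).
\]
The coefficient of $|X|$ in parentheses tends to infinity and is $o(m)$. So for large $m$, both cores equal $K_s$.

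The failure probabilities $2^{7-\sqrt m/2}n^5$ are summable, and there are finitely many attack sets. By the Borel--Cantelli lemma and Lemma~\ref{lem:bit}, the assertion holds for $(W,B\diag(g),C)$ for almost every $g$.

It remains to remove $g$. Let $\mathcal N$ be the set of realizations for which the assertion fails. Digital attacks form a compact set in the product topology. Hence, for fixed $m,S,J,i,k$, the realizations that admit an undetectable attack with $a_i(k)\ne0$ form a closed set. It follows that $\mathcal N$ is a Borel set.

By Fubini's theorem, there is $g$ such that $(W,B\diag(g),C)\notin\mathcal N$ for almost every $(W,B,C)$. Multiplying $B$ by $\diag(g)$ is an invertible linear map of the parameter space, so $\mathcal N$ has measure zero.~$\square$

Theorem~\ref{thm:graph} answers question (ii). Unlike the gap in Theorem~\ref{thm:rate}, the threshold $m_0$ depends on the realization.

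\begin{rem}
If all $b_j$ and $c_\ell$ equal one, the condition reads $\rho_1(S)=\rho_1(S\setminus\{i\})$. This is the condition of~\cite{gracy}, with each attacked sensor deleted rather than given an attack vertex. Hence $\delta_d(i)=\delta_s(i)$ in the regime of Theorem~\ref{thm:graph}. The generic index thus remains exact under positive tolerances when the actuators are slightly coarser than the sensors.~$\blacksquare$
\end{rem}

\subsection*{Calculating the digital security index}
In the regime of Theorem~\ref{thm:graph}, an attack set is tested by two maximum-flow computations, one with and one without a bit of $i$. First test the set of all actuators and all unprotected sensors. If it fails, then $\delta_d(i)=+\infty$. Otherwise, test attack sets in order of increasing size. The first step takes time polynomial in the size of the bit graph, while the second is an enumeration, as in~\cite{gracy}.

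The first step also gives a design rule. Let $f_s$ be computed from the protected sensors alone. Then every actuator has infinite index exactly when
\[
b(X)\le f_s(X)\quad\text{for all }X\subseteq U,
\]
that is, when all bits can be linked to sinks. In particular, one protected sensor $\ell$ that is reachable from every actuator suffices if $c_\ell\ge b(U)$.

As an example, let each of $Q>r$ actuators act on the same $r$ states, and let each state have its own protected sensor. Take $b_j=\beta$ and $c_\ell=\gamma$, with $\beta\le\gamma$. Then $f_s(X)=\gamma\min\{|X|,r\}$. So $K_s=S$ if $\beta|S|>\gamma r$, and $K_s=\emptyset$ otherwise. While $\delta_s(i)=r+1$, we obtain
\[
\delta_d(i)=
\begin{cases}
\lfloor r\gamma/\beta\rfloor+1,& Q\beta>r\gamma,\\
+\infty,& Q\beta\le r\gamma .
\end{cases}
\]

\section{Conclusion}\label{sec:con}
For any LTI plant, any fixed attack set and most actuator gains, we located the word lengths at which undetectable digital attacks appear, to within $O(\log n)$ bits per actuator. For almost every realization of a structured system, the high-resolution limit of this threshold is an exact linking condition. It contains the generic security index and shows how coarser commands can raise it.

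The constants in Theorem~\ref{thm:rate} have not been optimized, and they are too large for common word lengths. Reducing them, and allowing for uncertainty in the model and the initial state, remain open.

\end{document}
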